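\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\pre}{\mathrm{Pre}}
\newcommand{\post}{\mathrm{Post}}
\newcommand{\defeq}{\triangleq}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\trans}[1]{\xrightarrow{#1}}
\newcommand{\reach}{\xrightarrow{*}}
\newcommand{\acc}[1]{\rightsquigarrow_{#1}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{On the Complexity of Accelerating Petri Nets\\ with a Presburger Reachability Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

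\begin{document}
\maketitle

\begin{abstract}
  Automated proofs of polyhedral reductions require a Presburger formula for
  the reachability relation of a silent subnet. Such formulas are found by
  acceleration, a semi-algorithm, and the best known bound for deciding whether
  one exists is Ackermannian. We show that deciding whether the reachability
  relation of a Petri net, taken between all pairs of markings, is
  Presburger-definable is EXPSPACE-complete. The same holds for the relation
  restricted to an inductive invariant given by an existential formula.

  The upper bound comes from a cut-off theorem: if the relation is definable at
  all, it is captured by an acceleration scheme of doubly exponential size,
  which can be written down in advance. We also show that doubly exponential
  existential formulas are unavoidable, and that reachability is
  2-NEXPTIME-complete for the nets whose full reachability relation is
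  Presburger-definable.
\end{abstract}

\noindent\textbf{Keywords:} Petri nets, Presburger arithmetic, Acceleration,
Flatness, Polyhedral reductions

\section{Introduction}

A polyhedral reduction replaces part of a Petri net by a Presburger constraint.
Amat, Dal Zilio and Le Botlan~\cite{amat} showed how to prove such reductions
automatically. Their method rests on a predicate $\tau^*_C(x,y)$, which
expresses that silent transitions lead from a marking $x$, satisfying a
constraint $C$, to the marking $y$. They obtain it from the tool
\texttt{FAST}~\cite{fast}, which searches for words
$\varrho_1,\dots,\varrho_k$ such that the firing sequences in
$\varrho_1^*\cdots\varrho_k^*$ account for everything that is reachable. This
search is known as \emph{acceleration}. It comes with no bound on its duration,
and it runs forever when there is no Presburger formula to find. The authors
conclude by calling for a new look at the problem of deciding
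Presburger-definability.

We study the form of this problem in which the predicate must serve for every
constraint $C$, or for every constraint within a given inductive invariant. The
object to be defined is then the reachability \emph{relation} of a net.
Leroux~\cite{leroux13} proved that this relation is Presburger-definable exactly
when a single language $\varrho_1^*\cdots\varrho_k^*$ captures it. Nets with
this property are called \emph{globally flat}~\cite{ls05}. They include
reversible and communication-free nets~\cite{ls05} and immediate observation
nets~\cite{rwe}. Vector addition systems with states (VASS) of dimension
two~\cite{ls04,bfghm} and stateless vector addition systems of dimension
five~\cite{cff} have the same property.

Complexity bounds have been obtained for these classes one at a time. For global
flatness itself, little is known beyond decidability. Presburger-definability
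was shown decidable by Hauschildt~\cite{hauschildt}, with a new proof
in~\cite{gre}, and Guttenberg, Czerwi\'nski and Lasota~\cite{gcl} gave an
Ackermannian algorithm. For the relations they consider, which link a designated
initial state to a designated final state, the problem is Ackermann-complete,
like reachability~\cite{ls19,co21,leroux21}. To our knowledge, no primitive
recursive bound was known for recognizing globally flat nets, for the size of
their formulas, or for their reachability problem.

We prove that all three are elementary. Consider a net with $d$ places and arc
weights at most $w\geq2$.
\begin{itemize}
\item If its reachability relation is Presburger-definable, then every reachable
  pair is joined by a sequence $\sigma_1^{k_1}\cdots\sigma_\ell^{k_\ell}$ with
  $|\sigma_1\cdots\sigma_\ell|\leq w^{d^{O(d^2)}}$ (Theorem~\ref{th:cutoff}).
  An acceleration that is not exact at this length never becomes exact.
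\item Deciding whether the relation is Presburger-definable is
  EXPSPACE-complete. With binary weights, it is PSPACE-complete for every fixed
  $d\geq10$ (Theorem~\ref{th:decide}).
\item Reachability in globally flat nets is 2-NEXPTIME-complete
  (Theorem~\ref{th:reach}). Their relations have existential formulas of doubly
  exponential size, and some require that size (Corollary~\ref{cor:formula} and
  Theorem~\ref{th:size}).
\end{itemize}
The upper bounds extend to the relation restricted to a semilinear inductive
invariant, with $w$ also bounding the constants of the invariant. This covers
VASS, and nets restricted by place invariants. The cut-off does not extend to
the set reachable from a single marking, as we explain in
Sect.~\ref{sec:application}.

\subsubsection*{Description of the approach}

We characterize definability by local \emph{tests}. A test describes some cycles
that are linked by a connecting cycle, and it asks whether their combined effect
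can be repeated arbitrarily often at a bounded extra cost. A Presburger relation
passes every test. The difficulty is that the runs that make a test succeed may
be unrelated to the cycles of the test, and very long.

The central step is therefore a shortening theorem, valid in all Petri nets
(Theorem~\ref{th:pump}). An infinite family of runs in a given direction can be
replaced by a family with a small description, while its extra cost stays in a
prescribed lattice. We express the lattice condition as mutual reachability in
an auxiliary net, where Leroux's doubly exponential
bounds~\cite{leroux19,leroux22} apply.

We then cut an arbitrary run into boundedly many pieces that can be rebuilt from
such families. The decomposition borrows from Leroux and Schmitz~\cite{ls19} the
dimension of the cycle space as a measure of progress, and a pumping lemma in
the style of Rackoff~\cite{rackoff}. A related factorization for stateless
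systems appears in~\cite{cff}. Our thresholds do not depend on the endpoints of
the run, so the pieces are treated independently and the recursion has depth at
most $2d+1$.

\subsubsection*{Outline and contributions}

Section~\ref{sec:prelim} fixes notation and recalls two known bounds. We prove
the shortening theorem in Sect.~\ref{sec:pumps}, introduce tests in
Sect.~\ref{sec:tests}, and establish the cut-off in Sect.~\ref{sec:accel}. The
complexity results follow in Sects.~\ref{sec:decide} and~\ref{sec:reach}.
Section~\ref{sec:application} returns to polyhedral reductions.

\section{Petri nets and accelerated runs}
\label{sec:prelim}

\subsection{Petri nets}

A Petri net $N=(P,T,\pre,\post)$ has finite sets of places and transitions, and
vectors $\pre(t),\post(t)\in\Nat^P$ for each $t\in T$. We assume that
$d\defeq|P|\geq2$ and that no two transitions have the same pair of vectors. A
marking is a vector $x\in\Nat^P$, and $\norm{\cdot}$ is the maximum norm. The
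\emph{effect} of $t$ is $\Delta(t)\defeq\post(t)-\pre(t)$, extended additively
to words. We write $x\trans{t}y$ when $x\geq\pre(t)$ and $y=x+\Delta(t)$. We
extend this notation to words, and write $x\reach y$ when some word leads from
$x$ to $y$. Firing is monotone: $x\trans{\sigma}y$ implies
$x+z\trans{\sigma}y+z$ for all $z\in\Nat^P$.

For $F\subseteq P$, the net $N|_F$ is obtained by deleting the places outside
$F$. We always put $I\defeq P\setminus F$. A \emph{cycle of $N|_F$ on}
$q\in\Nat^F$ is a word that leads from $q$ to $q$ in $N|_F$. Effects are always
computed in $N$, so the effect of such a cycle is a vector of $\Int^P$ that
vanishes on $F$. The following observation is used throughout. If the weights
are at most $n$, the word $\sigma$ is fireable from $x|_F$ in $N|_F$, and
$x\geq n|\sigma|$ on $I$, then $\sigma$ is fireable from $x$.

\subsection{Invariants and accelerated runs}

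A \emph{linear set} has the form $b+\Pi^*$, where $b\in\Nat^P$ is the base and
$\Pi^*$ is the monoid generated by a finite set $\Pi\subseteq\Nat^P$ of periods.
A \emph{presentation} of a set is an expression of it as a finite union of
linear sets. Its norm is the largest norm of a base or a period. The sets that
have a presentation, called semilinear, are exactly the Presburger-definable
ones~\cite{gs}.

An \emph{invariant} is a set $S$ of markings such that $x\in S$ and
$x\trans{t}y$ imply $y\in S$. Up to the end of Sect.~\ref{sec:accel}, we fix a
net $N$, a semilinear invariant $S$ with a presentation, and a number $w\geq2$
that bounds the arc weights and the norm of the presentation. We study the
relation
\[
  R_S\defeq\{(x,y)\mid x\in S,\ x\reach y\}.
\]
The case $S=\Nat^P$ gives the full reachability relation. A VASS with states
$0,\dots,h$ is covered by adding two places, which hold $(i,h-i)$ in state $i$,
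and letting $S$ say that their sum is $h$.

\begin{definition}[Accelerated Run]
  We write $x\acc{L}y$ if a word $\sigma_1^{k_1}\cdots\sigma_\ell^{k_\ell}$
  leads from $x$ to $y$, where $k_1,\dots,k_\ell\in\Nat$ and
  $|\sigma_1|+\dots+|\sigma_\ell|\leq L$.
\end{definition}

Clearly $x\acc{L}y\acc{L'}z$ implies $x\acc{L+L'}z$.

\subsection{Basic bounds}

For $n\geq2$, a number is \emph{$n$-small} if it is at most $n^{d^{cd}}$. Here
$c$ is an absolute constant, which may differ between the finitely many places
where the word is used. We say \emph{small} when $n$ is clear. A vector is small
if its norm is, and a word is small if its length is. Sums and products of two
small numbers are small, and so are their powers with exponent $d^{O(d)}$. If
$n'$ is $n$-small, then $n'$-small numbers are $n$-small. We use this last rule
a fixed number of times, except in Lemma~\ref{lem:decomp}, where the recursion
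is explicit.

\begin{lemma}[Small Solutions~\cite{pottier}]
  \label{lem:pottier}
  Let $Az=c$ be an integer system of $\rho\geq1$ equations in at most $n$
  unknowns, with all coefficients at most $n$ in absolute value. Every solution
  over $\Nat$ is the sum of one solution and of finitely many solutions of
  $Az=0$, all over $\Nat$ and each with entries summing to at most
  $(n+1)^{2\rho}$.
\end{lemma}

We apply this lemma with $O(d^2)$ equations, a small number of unknowns and
small coefficients, so that the resulting bound is small. In particular, let $v$
be a small vector and $C$ a set of small vectors of $\Int^P$. If $v$ is in the
group $\Int C$ generated by $C$, then it is an integer combination of $C$ with
small coefficients. If $v$ is in the rational span of $C$, then the same holds
for $gv$, for some small integer $g\geq1$.

Let $[q]$ denote the set of markings $h$ such that $q\reach h\reach q$.

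\begin{theorem}[Mutual Reachability~\cite{leroux19,leroux22}]
  \label{th:mutual}
  Consider a net with at most $2d$ places and weights at most $n$, and a marking
  $q$ with $\norm{q}\leq n$. Then $[q]$ has a presentation of small norm.
  Moreover, every $h\in[q]$ with $\norm{h}\leq n$ is visited by a run from $q$
  to $q$ of small length.
\end{theorem}

The second assertion is the distance bound of~\cite{leroux19}; see also
\cite[Remark~12]{leroux22}. For the first, Theorem~10 and Lemmas~7--9
of~\cite{leroux22} describe $[q]$ as a finite union of sets
$\{h\mid h|_K=a,\ h\geq u,\ h-q-v\in\Lambda\}$, where $a,u,v$ and the generators
of the group $\Lambda$ are small. Lemma~\ref{lem:pottier} turns each of them
into a union of linear sets of small norm.

\section{Shortening pumps}
\label{sec:pumps}

This section makes no definability assumption. We consider families of runs from
$x+kr$ to $y+ks$, indexed by $k$, and we first give them a finite description.

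\subsection{Pumping runs}

\begin{definition}[Pumping Run]
  A \emph{pumping run} is a sequence of moves between pairs
  $(c,v)\in\Nat^P\times\Nat^P$, of two kinds:
  \begin{itemize}
  \item a \emph{plain move} from $(c,v)$ to $(c',v)$, labeled by a transition
    $t$ with $c\trans{t}c'$;
  \item an \emph{accelerated move} from $(c,v)$ to $(c,v')$, labeled by a word
    $\sigma$ with $c+v\trans{\sigma}c+v'$.
  \end{itemize}
  Its length is the total length of its labels.
\end{definition}

The $k$-th \emph{expansion} of a pumping run is the word in which the label of
each plain move is written once and the label of each accelerated move is
written $k$ times.

\begin{lemma}[Expansion]
  \label{lem:expand}
  Given a pumping run of length $L$ from $(x,r)$ to $(y,s)$, its $k$-th
  expansion leads from $x+kr$ to $y+ks$. Hence $x+kr+z\acc{L}y+ks+z$ for all
  $k\in\Nat$ and $z\in\Nat^P$.
\end{lemma}
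\begin{proof}
  A plain move can be fired from $c+kv$ by monotonicity. After $i<k$ copies of
  the label of an accelerated move, the marking is $c+(k-i)v+iv'\geq c+v$, so
  the next copy is fireable.
\end{proof}

The converse uses Jan\v{c}ar's ordering of runs~\cite{jancar}, in the same way
as~\cite{leroux13}.

\begin{lemma}[Extraction]
  \label{lem:extract}
  Let $x,y,r,s\in\Nat^P$. If $x+kr\reach y+ks$ for infinitely many $k$, then for
  some $k\geq0$ and $D\geq1$ there is a pumping run from $(x+kr,Dr)$ to
  $(y+ks,Ds)$.
\end{lemma}
\begin{proof}
  Choose a run for each such $k$, and view it as a word of pairs (source
  marking, transition). Compare pairs by $\leq$ on markings and by equality on
  transitions. By the lemmas of Dickson and Higman, the run for some $k$ embeds
  into the run for some $k+D$ with $D\geq1$. Let the former be
  $c_0\trans{t_1}\cdots\trans{t_\ell}c_\ell$. The latter contains, in order,
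  steps $c_{j-1}+v_j\trans{t_j}c_j+v_j$ with $v_j\geq0$. Put $v_0\defeq Dr$ and
  $v_{\ell+1}\defeq Ds$. Its remaining segments lead from $c_j+v_j$ to
  $c_j+v_{j+1}$, for $0\leq j\leq\ell$, and provide the accelerated moves.
\end{proof}

For the rest of this section, fix $F\subseteq P$ and $q\in\Nat^F$. Fix also a
group $\Lambda\subseteq\Int^P$ with finitely many generators, all vanishing on
$F$, and vectors $r,s\in\Nat^P$ that vanish on $F$ and satisfy $s-r\in\Lambda$.
Let $n\geq w$ bound the norms of $q,r,s$ and of the generators.

\begin{definition}[Pump]
  A \emph{$(q,\Lambda)$-pump for $(r,s)$} is a pumping run from $(x,Dr)$ to
  $(y,Ds)$, for some $x,y,D$ such that $D\geq1$, $x|_F=q$ and $y-x\in\Lambda$.
  Its size is the maximum of its length, $D$ and $\norm{x}$. Its
  \emph{overhead} is $y-x$.
\end{definition}

\begin{theorem}[Small Pumps]
  \label{th:pump}
  If there is a $(q,\Lambda)$-pump for $(r,s)$, then there is one of $n$-small
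  size.
\end{theorem}

We shorten the plain moves and the accelerated moves separately, using one lemma
for each.

\subsection{Controlling the overhead}

A \emph{return} is a cycle of $N|_F$ on $q$ whose effect belongs to $\Lambda$.
Returns are closed under concatenation. Let $H\subseteq\Nat^F$ be the set of
markings visited by returns. Let $J$ be the set of places of $F$ that are
unbounded on $H$, and put $F'\defeq F\setminus J$.

\begin{lemma}[Short Returns]
  \label{lem:returns}
  Let $h\in H$. Then $h|_{F'}$ is $n$-small. For every $B\geq n$, some $B$-small
  return visits a marking that equals $h$ on $F'$ and is at least $B$ on $J$.
\end{lemma}
\begin{proof}
  Define a net $N^\sharp$ with the places of $F$ and two places $p^+,p^-$ for
  each $p\in I$. A transition $t\in T$ acts on $F$ as before. For each $p\in I$,
  it adds $\post(t)(p)$ tokens to $p^+$ and $\pre(t)(p)$ tokens to $p^-$. There
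  are two kinds of auxiliary transitions. For each $p\in I$, one of them removes
  a token from both $p^+$ and $p^-$. For each vector $g$ that is a generator of
  $\Lambda$ or the opposite of one, another adds $\max(g(p),0)$ tokens to $p^+$
  and $\max(-g(p),0)$ tokens to $p^-$, for all $p\in I$.

  Let $q^\sharp$ be $q$ extended by zeros. Consider the vector of differences
  between $p^+$ and $p^-$. A transition $t\in T$ changes it by $\Delta(t)|_I$,
  and an auxiliary transition changes it by an element of $\Lambda|_I$. Erasing
  the auxiliary transitions from a run from $q^\sharp$ to $q^\sharp$ therefore
  leaves a return. Conversely, after a return, auxiliary transitions can make
  all differences zero and then empty the new places. Thus $H=[q^\sharp]|_F$.

  Take a presentation of $[q^\sharp]$ of small norm, by Theorem~\ref{th:mutual}.
  Its periods vanish on $F'$. Hence $h|_{F'}=a|_{F'}$ for some base $a$, which
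  proves the first assertion.

  For each $p\in J$, some period $e_p$ is positive on $p$. Let $b_p$ be the base
  of a linear set with this period. For $z\in[q^\sharp]$, the markings $z+e_p$
  and $b_p+e_p$ are mutually reachable by monotonicity, and
  $b_p+e_p\in[q^\sharp]$. So $[q^\sharp]$ is closed under addition of $e_p$. It
  therefore contains the $B$-small marking $a+B\sum_{p\in J}e_p$. We apply the
  second assertion of Theorem~\ref{th:mutual} to this marking and erase the
  auxiliary transitions.
\end{proof}

\subsection{Scheduling the accelerated moves}

A list $a_1,\dots,a_k\in\Int^P$ is \emph{admissible} for $(r,s)$ if the
following holds for every place $p$ on which some $a_j$ is nonzero. If $r(p)=0$,
the first nonzero value $a_j(p)$ is positive. If $s(p)=0$, the last nonzero
value $a_j(p)$ is negative. This is a form of the firing condition of Fraca and
Haddad~\cite{fh} for continuous Petri nets, and the next lemma is a quantitative
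version of their argument.

\begin{lemma}[Scheduling]
  \label{lem:schedule}
  Let $a_1,\dots,a_k$ be admissible for $(r,s)$, with norms at most $W$ and sum
  $D(s-r)$, where $k,W,D\geq1$ are integers. Put $\alpha\defeq W+1$,
  $Y\defeq\alpha^{k+1}$ and $Z\defeq kYW$. Then $ZY$ copies of each $a_j$ can be
  ordered so that adding them one by one to $ZYDr$ never produces a negative
  entry.
\end{lemma}
\begin{proof}
  We use three phases. The first uses $a_j$ exactly $Z\alpha^{k+1-j}$ times, for
  $j=1,\dots,k$ in this order. The second has $Z$ identical rounds, each of
  which uses every $a_j$ exactly $Y-\alpha^{k+1-j}-\alpha^j\geq0$ times. The
  third uses $a_j$ exactly $Z\alpha^j$ times, for $j=1,\dots,k$ in this order.

  Fix a place $p$ on which some $a_j$ is nonzero, and note that
  $W(\alpha+\dots+\alpha^i)=\alpha^{i+1}-\alpha$. If $r(p)\geq1$, the value of
  $p$ is initially at least $Z\alpha^{k+1}$, and it loses at most
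  $Z(\alpha^{k+1}-\alpha)$ in the first phase. If $r(p)=0$, let $j$ be the first
  index with $a_j(p)\neq0$. The value stays zero until the copies of $a_j$ raise
  it to at least $Z\alpha^{k+1-j}$. It then loses at most
  $Z(\alpha^{k+1-j}-\alpha)$ in that phase. In both cases the value is
  nonnegative during the first phase and at least $Z$ at its end.

  The same argument, read backward from $ZYDs$, shows that the value is
  nonnegative during the third phase and at least $Z$ at its start. The values
  at the boundaries of the rounds form an arithmetic progression, so they are
  all at least $Z$. Within a round the value changes by at most $kYW=Z$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:pump}}

If $r=s$, an empty pumping run suffices, so assume $r\neq s$. Let $\Gamma$ be
the graph with vertex set $H|_{F'}$ whose edges are the steps of $N|_{F'}$
between these vertices. By Lemma~\ref{lem:returns}, it has a small number of
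vertices and edges.

Take a pump from $(x,Dr)$ to $(y,Ds)$. Let its accelerated moves lead from
$(c_j,v_{j-1})$ to $(c_j,v_j)$ with label $\sigma_j$, for $1\leq j\leq\ell$. Its
$k$-th expansion has effect $y-x+kD(s-r)\in\Lambda$, so it is a return.
Therefore $(c_j+kv_j)|_F\in H$ for all $k$, and every $v_j$ vanishes on $F'$.
Taking $k=1$, we see that every $\sigma_j$ labels a closed walk of $\Gamma$.

\medskip\noindent\textbf{Selecting few walks.}
Put $a_j\defeq\Delta(\sigma_j)=v_j-v_{j-1}$. The list $a_1,\dots,a_\ell$ is
admissible for $(r,s)$, because all $v_j$ are nonnegative. For each place $p$,
select the first and the last index with $a_j(p)\neq0$, if there are any. By
Carath\'eodory's theorem, the sum of the unselected vectors is a positive
rational combination of at most $d$ of them. Select these too. The selected
indices form, in their original order, an admissible list of length at most
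$3d$. Moreover $\sum_j\mu_ja_j=D(s-r)$ for some positive rationals $\mu_j$,
where $j$ now ranges over the selected indices.

\medskip\noindent\textbf{Shortening them.}
The vector that counts the edges of the walk $\sigma_j$ is a positive integer
combination of a set $\Theta_j$ of simple cycles of $\Gamma$. We may take
$|\Theta_j|$ to be at most the number of edges, by repeatedly subtracting the
largest possible multiple of a simple cycle. Consider the following system in
\emph{positive} integer unknowns $\lambda_{j,\theta}$ and $D'$, where $a'_j$
abbreviates $\sum_{\theta\in\Theta_j}\lambda_{j,\theta}\Delta(\theta)$:
\[
  \sum_j a'_j=D'(s-r),\qquad
  \operatorname{sign}a'_j(p)=\operatorname{sign}a_j(p)\quad
  \text{for all selected $j$ and all $p\in P$}.
\]
It has a solution: multiply the original multiplicities by $\mu_j$ and clear
denominators. With slack variables, it consists of $O(d^2)$ equations with small
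coefficients in a small number of unknowns. So it has a small solution, by
Lemma~\ref{lem:pottier}. All multiplicities remain positive, so the edges used
for index $j$ are exactly those of $\sigma_j$, and they form a connected graph.
Euler's theorem gives a small closed walk of $\Gamma$ with effect $a'_j$.

The list $(a'_j)$ is admissible, since the signs have not changed.
Lemma~\ref{lem:schedule} now yields a small integer $D''\geq1$ and closed walks
$\vartheta_1,\dots,\vartheta_m$ of $\Gamma$, of small total length, such that
the vectors
\[
  v'_i\defeq D''r+\Delta(\vartheta_1\cdots\vartheta_i)
\]
are nonnegative and $v'_m=D''s$.

\medskip\noindent\textbf{Connecting them.}
Let $B\defeq n\max_i|\vartheta_i|$. By Lemma~\ref{lem:returns}, for each $i$
there is a small return $\pi_i\pi'_i$ such that the marking reached from $q$ by
$\pi_i$ equals the initial vertex of $\vartheta_i$ on $F'$ and is at least $B$
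on $J$. Put $\pi\defeq\pi_1\pi'_1\cdots\pi_m\pi'_m$. Let $x'$ equal $q$ on $F$
and $B+n|\pi|$ on $I$.

Starting from $(x',D''r)$, perform plain moves along $\pi$, and insert an
accelerated move $\vartheta_i$ after each $\pi_i$. At that point the first
component equals the initial vertex of $\vartheta_i$ on $F'$ and is at least $B$
on $J\cup I$. So $\vartheta_i$ is fireable, and it takes the second component
from $v'_{i-1}$ to $v'_i\geq0$. The pumping run ends in
$(x'+\Delta(\pi),D''s)$, and $\Delta(\pi)\in\Lambda$. It is a pump of small
size. \qed

\section{Local tests for definability}
\label{sec:tests}

We now identify pumps that must exist when $R_S$ is Presburger-definable.

\begin{definition}[Test]
  \label{def:test}
  A \emph{test} consists of a set $F\subseteq P$, a marking $x$, vectors
  $r_0,s_0,r,s\in\Nat^P$ vanishing on $F$, and words
  $\theta,\eta_1,\dots,\eta_h$, such that:
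  \begin{description}
  \item[(T1)] some linear set $b+\Pi^*$ of the presentation of $S$ contains $x$
    and satisfies $r_0,r\in\Pi^*$;
  \item[(T2)] $r_0$ and $s_0$ are positive on every place of $I$, and $\theta$
    is a cycle of $N|_F$ on $q\defeq x|_F$ with effect $s_0-r_0$;
  \item[(T3)] each $\eta_i$ is a cycle of $N|_F$ on a marking visited by
    $\theta$, and $\sum_i\Delta(\eta_i)=s-r$.
  \end{description}
  Its size is the maximum of $|\theta\eta_1\cdots\eta_h|$ and the norms of
  $x,r_0,s_0,r,s$. The test \emph{succeeds} if there is a $(q,\Lambda)$-pump for
  $(r,s)$, where $\Lambda$ is generated by $s_0-r_0$ and $s-r$.
\end{definition}

\begin{example}
  \label{ex:hp}
  The net of Hopcroft and Pansiot~\cite{hp} has five places and the transitions
  \[
    t_1\colon p+c_3\to p+c_2,\quad t_2\colon p\to p',\quad
    t_3\colon p'+c_2\to p'+2c_3,\quad t_4\colon p'\to p+c_1 .
  \]
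  Take $S=\Nat^P$ and $F=\{p,p'\}$, and let $x$ be one token in $p$. Take
  $\theta=t_2t_4$, $\eta_1=t_1$ and $\eta_2=t_3$. On $(c_1,c_2,c_3)$, put
  $r_0=(1,1,1)$, $s_0=(2,1,1)$, $r=0$ and $s=(0,0,1)$. A pump would produce
  arbitrarily many tokens in $c_3$ from a fixed marking with one token in $F$,
  while firing $t_4$ a fixed number of times. This is impossible, so the test
  fails.
\end{example}

\begin{lemma}[Tests are Necessary]
  \label{lem:necessary}
  If $R_S$ is Presburger-definable, then every test succeeds.
\end{lemma}
\begin{proof}
  Given a test, consider the set
  \[
    X\defeq\{(i,j)\in\Nat^2\mid x+ir_0+jr\reach x+is_0+js\}.
  \]
  All the source markings belong to $S$ by (T1), so $X$ is semilinear.

  Fix $k\in\Nat$. Inserting $k$ copies of each of $\eta_1,\dots,\eta_h$ into
  $\theta$ gives a cycle $\theta_k$ of $N|_F$ on $q$ with effect
  $(s_0+ks)-(r_0+kr)$. Let $i>w|\theta_k|$. For $0\leq l\leq i$, the marking
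  $x+(i-l)(r_0+kr)+l(s_0+ks)$ equals $q$ on $F$ and is at least $i$ on $I$, so
  $\theta_k$ is fireable from it. Therefore $(i,ik)\in X$.

  Suppose that a presentation of $X$ has no period $(0,e)$ with $e\geq1$. Then
  $j\leq c(i+1)$ on $X$ for some constant $c$, which fails for $k>2c$. So there
  is such a period, and hence some $a$ with $(a,j)\in X$ for infinitely many
  $j$. Lemma~\ref{lem:extract} gives a pumping run from $(x+ar_0+jr,Dr)$ to
  $(x+as_0+js,Ds)$, for some $j$ and some $D\geq1$. This is a
  $(q,\Lambda)$-pump.
\end{proof}

\section{Accelerating arbitrary runs}
\label{sec:accel}

We show that the tests of bounded size are also sufficient. Throughout this
section, $n\geq w$.

\subsection{Control graphs}

A \emph{control graph} over $F$ is a finite directed graph $G$ whose vertices
are markings of $N|_F$ and whose edges are some of the steps $q\trans{t}q'$ of
$N|_F$. It is \emph{$n$-bounded} if its vertices have norm at most $n$. Its
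vertex set $Q$ and its number of edges $e$ are then small. Let $C(G)$ be the set
of effects of its simple cycles, and let $V(G)$ be the rational span of $C(G)$.
The vectors of $C(G)$ are small and vanish on $F$, so there is a small number of
them. The effect of any closed walk, and more generally of any nonnegative
integer circulation, is a sum of elements of $C(G)$.

\begin{lemma}
  \label{lem:euler}
  Let $G$ be strongly connected, let $q\in Q$, and let $\mu_c\geq e$ be an
  integer for each $c\in C(G)$. Then $\sum_c\mu_cc$ is the effect of a closed
  walk on $q$ that visits every vertex and has length at most $|Q|\sum_c\mu_c$.
\end{lemma}
\begin{proof}
  Choose a simple cycle through each edge. Add simple cycles until each effect
  $c$ occurs $\mu_c$ times, and apply Euler's theorem.
\end{proof}

The following lemma is due to Rackoff~\cite{rackoff}, in a form used
in~\cite{ls19}. We include its short proof.

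\begin{lemma}[Simultaneous Pumping]
  \label{lem:rackoff}
  For every $M\geq n$ there is an $M$-small $B\geq M$ with the following
  property. Suppose that a run from $x$ follows a walk from $x|_F$ in a strongly
  connected $n$-bounded control graph $G$, and that each place of $I$ holds at
  least $B$ tokens at some point of the run. Then some closed walk of $G$ on
  $x|_F$, of length at most $B$, leads from $x$ to a marking that is at least
  $M$ on $I$.
\end{lemma}
\begin{proof}
  Put $M'\defeq M+n|Q|$, $\ell_0\defeq0$, $B_k\defeq M'+n\ell_{k-1}$ and
  $\ell_k\defeq\ell_{k-1}+|Q|B_k^k$. Consider $k$ places of $I$, with arbitrary
  initial values, and ignore the other places of $I$. We claim that if each of
  the $k$ places holds at least $B_k$ tokens at some point of a fireable walk,
  then a fireable walk of length at most $\ell_k$, with the same start, brings
  them all to at least $M'$.

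  This is trivial for $k=0$. For $k>0$, take the first point at which one of the
  places, say $p$, holds at least $B_k$ tokens. After removing repetitions, this
  point is reached in at most $|Q|B_k^k$ steps. The induction hypothesis applies
  to the rest of the walk and the other $k-1$ places. The resulting continuation
  has at most $\ell_{k-1}$ steps, so it is fireable on $p$ and leaves at least
  $M'$ tokens there.

  Apply the claim to all of $I$, then return to $x|_F$ in fewer than $|Q|$
  steps. The numbers $B_d$ and $\ell_d+|Q|$ are $M$-small.
\end{proof}

\subsection{Accelerating deep pairs}

Let $G$ be a strongly connected control graph. A pair of markings $(x,y)$ is
\emph{$M$-deep} in $G$ if $x|_F=y|_F$ is a vertex of $G$, both markings are at
least $M$ on $I$, and
\[
  y-x=\sum_{c\in C(G)}\lambda_cc\qquad\text{for some integers }\lambda_c\geq M.
\]
A deep pair need not be reachable in an arbitrary net, however large $M$ is.
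Successful tests make it reachable, and the depth pays for the overhead of their
pumps.

\begin{lemma}[Deep Pairs]
  \label{lem:deep}
  There are $n$-small numbers $M\geq n$ and $L'$ with the following property.
  Suppose that all tests of size at most $L'$ succeed. If $x\in S$ and $(x,y)$
  is $M$-deep in a strongly connected $n$-bounded control graph, then
  $x\acc{L'}y$.
\end{lemma}
\begin{proof}
  Let $G$ be the graph, $C\defeq C(G)$ and $q\defeq x|_F$. If $G$ has no edge
  then $x=y$, so assume $e\geq1$. Let $b+\Pi^*$ be a linear set of the
  presentation of $S$ that contains $x$.

  \medskip\noindent\textbf{Decomposing the pair.}
  Consider the following system over $\Nat$, in the unknowns $x',y',\nu,\mu$:
  \[
    x'=b+\sum_{v\in\Pi}\nu_vv,\qquad y'=x'+\sum_{c\in C}\mu_cc,\qquad x'|_F=q.
  \]
  It has a solution with $(x',y',\mu)=(x,y,\lambda)$. By
  Lemma~\ref{lem:pottier}, this solution is the sum of one solution and of
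  homogeneous solutions, each with entries summing to at most some small
  $\beta$. Call the $(x',y')$-part of a homogeneous summand its
  \emph{direction}, and let $U$ be the set of directions that occur. Then
  $|U|\leq\beta'\defeq(\beta+1)^{2d}$ and
  \[
    (x,y)=(x_0,y_0)+\sum_{u\in U}m_uu,
  \]
  where $(x_0,y_0)$ comes from the inhomogeneous summand and $m_u$ counts the
  summands with direction $u$. For $u=(r_u,s_u)\in U$, both vectors vanish on
  $F$, we have $r_u\in\Pi^*$, and $s_u-r_u$ is a sum of at most $\beta$ elements
  of $C$.

  \medskip\noindent\textbf{Setting a reserve aside.}
  Let $\Xi$ be the set of unknowns $x'(p)$ and $y'(p)$ for $p\in I$, and $\mu_c$
  for $c\in C$. Let $K\geq1$ be a small number, to be fixed below, and take
  $M\geq\beta+\beta\beta'e|\Xi|K$. Each $\xi\in\Xi$ has value at least $M$. So
  it is positive in at least $\beta'e|\Xi|K$ homogeneous summands, and at least
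  $e|\Xi|K$ of these have a common direction $u_\xi$. Define
  \[
    (r_0,s_0)\defeq e\sum_{\xi\in\Xi}u_\xi .
  \]
  Then $r_0\in\Pi^*$, and $r_0,s_0$ vanish on $F$ and are positive on $I$.
  Moreover $s_0-r_0$ is a combination of $C$ whose coefficients are small and
  all at least $e$. By Lemma~\ref{lem:euler}, it is the effect of a small closed
  walk $\theta$ on $q$ that visits every vertex. Since $m_{u_\xi}\geq e|\Xi|K$
  for every $\xi$, we can write
  \[
    (x,y)=(x_0,y_0)+K(r_0,s_0)+\sum_{u\in U}m'_uu\qquad\text{with }m'_u\geq0.
  \]

  \noindent\textbf{Obtaining the pumps.}
  For each $u\in U$, the data $F,x_0,r_0,s_0,r_u,s_u,\theta$, together with at
  most $\beta$ simple cycles of $G$, form a small test. We take $L'$ large
  enough that these tests succeed. Theorem~\ref{th:pump} gives a small pump from
  $(x_u,D_ur_u)$ to $(x_u+\delta_u,D_us_u)$, where $x_u|_F=q$ and
  $\delta_u\in\Int C$. Divide each $m'_u$ by $D_u$ and absorb the remainders
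  into $(x_0,y_0)$. This gives
  \begin{equation}
    \label{eq:split}
    (x,y)=(x_1,y_1)+K(r_0,s_0)+\sum_{u\in U}k_uD_u(r_u,s_u),
  \end{equation}
  where $x_1,y_1$ are small markings, equal to $q$ on $F$, with
  $y_1-x_1\in\Int C$.

  Put $\delta\defeq\sum_u\delta_u$. The vector $y_1-x_1-\delta$ is a small
  element of $\Int C$. So it is an integer combination of $C$ with coefficients
  of absolute value less than some small $K_1$. Hence
  $y_1-x_1-\delta+K_1(s_0-r_0)$ is a combination of $C$ with small coefficients,
  all at least $K_1e-(K_1-1)\geq e$. By Lemma~\ref{lem:euler}, it is the effect
  of a small closed walk $\theta'$ on $q$.

  The bounds obtained for $\theta$, the tests, the pumps, $K_1$ and $\theta'$
  depend only on $n$ and $d$, and not on $K$. We can therefore fix in advance a
  small $K$ such that
  \[
    K\geq K_1+n|\theta|+n|\theta'|+\sum_{u\in U}(\norm{x_u}+\norm{\delta_u}).
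  \]

  \noindent\textbf{Building the run.}
  Start from $x$, written as in~\eqref{eq:split}, and fire the $k_u$-th
  expansion of the pump for each $u$ in turn. Since $r_0\geq1$ on $I$, the
  vector $x_1+Kr_0$ plus the overheads incurred so far is at least $x_u$. So
  Lemma~\ref{lem:expand} applies each time. With $z\defeq\sum_uk_uD_us_u$, we
  arrive at $x_1+\delta+Kr_0+z$.

  This marking equals $q$ on $F$ and is at least $n|\theta'|$ on $I$. Firing
  $\theta'$ leads to $y_1+(K-K_1)r_0+K_1s_0+z$. Finally we fire $\theta$ exactly
  $K-K_1$ times. Each iteration starts with at least $K\geq n|\theta|$ tokens in
  every place of $I$, and the last one ends in $y_1+Ks_0+z=y$. The pumps,
  $\theta'$ and $\theta$ have small total length, which gives the bound $L'$.
\end{proof}

\subsection{Decomposing a run}

Given a run and a set $F$, the restrictions to $F$ of its markings and steps
form a control graph $G$. The \emph{rank} of the run over $F$ is
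$|I|+\dim V(G)$. It is at most $2d$.

\begin{lemma}[Decomposition]
  \label{lem:decomp}
  There is an exponent $E=d^{O(d)}$ with the following property. Define
  \[
    L_{-1}(n)\defeq0,\qquad L_\kappa(n)\defeq n^E\bigl(1+L_{\kappa-1}(n^E)\bigr).
  \]
  Suppose that all tests of size at most $L_\kappa(n)$ succeed. If a run from
  $x\in S$ to $y$ has an $n$-bounded control graph and rank at most $\kappa$
  over some $F$, then $x\acc{L_\kappa(n)}y$.
\end{lemma}
\begin{proof}
  We use induction on $\kappa$; no run has negative rank. Cut the run at its
  last visit to the initial vertex, take one step, and repeat. This gives at
  most $|Q|$ pieces that follow closed walks, separated by single steps. Each
  piece starts in $S$, because $S$ is an invariant.

  Fix a piece. From now on, let $x,y$ be its endpoints and $G$ its own control
  graph. This graph is strongly connected, and the piece has rank at most
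  $\kappa$. Take $M,L'$ from Lemma~\ref{lem:deep} and then $B$ from
  Lemma~\ref{lem:rackoff}. Let $A$ be a small number, fixed in Case~3. Let $G'$
  be the subgraph of the edges that the piece uses at least $dA$ times.

  \medskip\noindent\textbf{Case 1: some place $p\in I$ always holds fewer than
  $B$ tokens.}
  Add $p$ to $F$. The new control graph is $B$-bounded. Its closed walks project
  to closed walks of $G$ with the same effects, so the rank decreases. By
  induction, $x\acc{L_{\kappa-1}(B)}y$.

  \medskip\noindent\textbf{Case 2: $V(G')\neq V(G)$.}
  At most $edA$ steps use an edge outside $G'$. Removing them leaves at most
  $edA+1$ segments that follow walks of $G'$. Each starts in $S$ and has rank
  less than $\kappa$, so its endpoints are related by $\acc{L_{\kappa-1}(n)}$.

  \medskip\noindent\textbf{Case 3: neither case applies.}
  Apply Lemma~\ref{lem:rackoff} to the piece, and also to its reversal in the
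  net where $\pre$ and $\post$ are exchanged. We obtain closed walks
  $\gamma,\gamma'$ of $G$, of length at most $B$, such that
  \[
    x\trans{\gamma}x^+,\qquad y^-\trans{\gamma'}y,\qquad
    x^+,y^-\geq M\text{ on }I.
  \]
  We show that $(x^+,y^-)$ is $M$-deep. Choose simple cycles
  $\theta_1,\dots,\theta_k$ of $G'$, with $k\leq d$, whose effects form a basis
  of $V(G)$. The vector
  \[
    z\defeq\Delta(\gamma)+\Delta(\gamma')+M\sum_{c\in C(G)}c
  \]
  is small and is a sum of elements of $C(G)$. So
  $gz=\sum_i a_i\Delta(\theta_i)$ for some integer $g\geq1$ and small integers
  $a_i$. The bound on the $|a_i|$ does not depend on $A$, and we take $A$ to be
  this bound.

  Subtracting $a_i$ copies of each $\theta_i$ from the edge counts of the piece
  leaves a nonnegative circulation. Hence $y-x-gz$ is a sum of elements of
  $C(G)$, and so is $y-x-z=(y-x-gz)+(g-1)z$. This says that
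  $y^--x^+-M\sum_cc$ is a sum of elements of $C(G)$, so $(x^+,y^-)$ is $M$-deep.
  As $x^+\in S$, Lemma~\ref{lem:deep} gives $x\acc{2B+L'}y$.

  \medskip
  The numbers $|Q|$, $e$, $A$, $B$ and $L'$ have $n$-small bounds that do not
  depend on $\kappa$. Summing over the pieces gives the stated recurrence, for a
  suitable $E=d^{O(d)}$. For this $E$, every test used above or in the induction
  has size at most $L_\kappa(n)$.
\end{proof}

\subsection{The cut-off theorem}

\begin{theorem}[Cut-off for Acceleration]
  \label{th:cutoff}
  There is an absolute constant $c$ with the following property. Let $N$ be a
  net with $d\geq2$ places, and let $S$ be a semilinear invariant. Let $w\geq2$
  bound the arc weights and the norm of a presentation of $S$, and put
  $L\defeq w^{d^{cd^2}}$. The following are equivalent:
  \begin{enumerate}
  \item $R_S$ is Presburger-definable;
  \item every test succeeds;
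  \item every test of size at most $L$ succeeds;
  \item $x\acc{L}y$ for all $(x,y)\in R_S$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Lemma~\ref{lem:necessary} shows that (1) implies (2), and (2) clearly implies
  (3). Over $F=\emptyset$, every run has a $w$-bounded control graph and rank at
  most $2d$. By induction, $L_\kappa(n)\leq n^{(3E)^{\kappa+1}}$. So
  $L_{2d}(w)\leq L$ for a suitable $c$, and Lemma~\ref{lem:decomp} shows that
  (3) implies (4).

  To see that (4) implies (1), let $\mathrm{H}(\sigma)$ be the \emph{hurdle} of
  $\sigma$, that is, the least marking from which it is fireable. For $k\geq1$,
  \begin{equation}
    \label{eq:hurdle}
    x\trans{\sigma^k}y\iff y=x+k\Delta(\sigma)\ \land\ x\geq\mathrm{H}(\sigma)
    \ \land\ y-\Delta(\sigma)\geq\mathrm{H}(\sigma).
  \end{equation}
  There are finitely many words of length at most $L$, so $\acc{L}$ is
  Presburger-definable.
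\end{proof}

\begin{corollary}[A Formula Fixed in Advance]
  \label{cor:formula}
  From $N$ and $w$ one can compute, in time $w^{d^{O(d^2)}}$, a language
  $\varrho_1^*\cdots\varrho_k^*$ and an existential Presburger formula
  $\varphi(x,y)$ expressing that a word of this language leads from $x$ to $y$.
  For every invariant $S$ with a presentation of norm at most $w$, either $R_S$
  is not Presburger-definable, or
  $R_S=\{(x,y)\mid x\in S\land\varphi(x,y)\}$.
\end{corollary}
\begin{proof}
  The relation $\trans{\sigma}$ depends only on the pair
  $(\mathrm{H}(\sigma),\Delta(\sigma))$. Words of length at most $L$ give at
  most $(2wL+1)^{2d}$ pairs, and the pair of $\sigma t$ is determined by that of
  $\sigma$ and by $t$. A breadth-first search therefore finds representatives
  $\sigma_1,\dots,\sigma_h$ of all these pairs. Take the language
  $(\sigma_1^*\cdots\sigma_h^*)^L$ and encode each factor
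  using~\eqref{eq:hurdle}. The resulting formula defines a relation between
  $\acc{L}$ and $\reach$, and Theorem~\ref{th:cutoff} applies.
\end{proof}

For a fixed number of places, the cut-off is polynomial in $w$. For a VASS of
fixed dimension, it is polynomial in the number of states and the largest
update. Thus the polynomial length of the path schemes for two-dimensional
VASS~\cite{bfghm} is shared by every VASS of fixed dimension whose reachability
relation between all configurations is semilinear.

\section{Deciding Presburger-definability}
\label{sec:decide}

From now on, numbers in the input are written in binary. Existential formulas
are built from linear inequalities over $\Nat$ using $\land$, $\lor$ and
$\exists$.

\subsubsection*{Adding an alarm}

Our lower bounds use a simple device, in the spirit of the reduction from
coverability to universality in~\cite{jls}. Take a net and finitely many
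markings, called \emph{triggers}. Add a place $\omega$ and, for each trigger
$z$, a transition $z\to z+\omega$. Add also the transition $\omega\to0$, and the
transitions $\omega\to\omega+p$ and $\omega+p\to\omega$ for every place $p$,
including $\omega$.

Call a marking \emph{quiet} if it cannot reach a marking with a token in
$\omega$. The markings that are not quiet form an upward closed set, which is
semilinear, and each of them reaches every marking. A run from a quiet marking
visits only quiet markings, never covers a trigger, and uses no new transition.
The extended net is therefore globally flat exactly when its reachability
relation from quiet markings is Presburger-definable.

\begin{theorem}[Complexity of Definability]
  \label{th:decide}
  Given a net $N$ and an existential formula that defines an invariant $S$,
  deciding whether $R_S$ is Presburger-definable is EXPSPACE-complete. The
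  problem is in PSPACE for every fixed number $d$ of places, and PSPACE-complete
  for every fixed $d\geq10$. The lower bounds hold already for $S=\Nat^P$.
\end{theorem}
\begin{proof}
  \textbf{Upper bounds.}
  Let $\ell$ be the length of the input. The set $S$ is a finite union of
  projections of solution sets of systems $Az=c$ over $\Nat$, each of which can
  be guessed in polynomial time. By Lemma~\ref{lem:pottier}, each projection is
  a finite union of linear sets $b+\Pi^*$ of norm $2^{\ell^{O(1)}}$, where
  $\Pi^*$ is the projection of the solutions of $Az=0$. We use this presentation
  without constructing it. Condition (T1) can be checked in NP, by guessing a
  system, one solution and two homogeneous solutions. The cut-off $L$ satisfies
  $\log L\leq d^{O(d^2)}\ell^{O(1)}$.

  By Theorem~\ref{th:cutoff}, it suffices to check that all tests of size at
  most $L$ succeed. Success depends only on the tuple $(F,x,r_0,s_0,r,s)$, which
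  has $O(d\log L)$ bits. We enumerate these tuples and ask two questions about
  each.

  The first is whether the tuple belongs to a test of size at most $L$. We guess
  $\theta$ one transition at a time, and guess each $\eta_i$ in the same way
  when $\theta$ visits its initial marking. We store only the current markings
  of $N|_F$, two effects and a length counter.

  The second is whether the test succeeds. By Theorem~\ref{th:pump}, it suffices
  to look for a pump of size $L^{d^{O(d)}}$. We guess its initial pair and then
  its moves, one transition at a time. At the end we check the second component,
  and we check that the overhead belongs to $\Lambda$.

  Both questions are answered in nondeterministic space polynomial in $\ell$ and
  $d^{O(d)}\log L$. By Savitch's theorem, the whole procedure runs in space
  $d^{O(d^2)}\ell^{O(1)}$. This gives both upper bounds.

  \medskip\noindent\textbf{Lower bounds.}
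  A net is \emph{reversible} if the reverse of each transition is also a
  transition. Deciding whether $x_1$ can be covered from $x_0$ in a reversible
  net $N_0$ is EXPSPACE-hard~\cite{clm,mm82}, and the reachability relation of
  $N_0$ is semilinear~\cite{es}. Put $N_0$ next to the net of
  Example~\ref{ex:hp}, and add $x_0$ to both $\pre(t_i)$ and $\post(t_i)$ for
  $i=1,\dots,4$. Then add an alarm with trigger $x_1$.

  If $x_1$ is coverable, no quiet marking covers $x_0$. Runs from quiet markings
  then use only the transitions of $N_0$, so the net is globally flat. If $x_1$
  is not coverable, then $x_0+z$ is quiet for every marking $z$ of
  Example~\ref{ex:hp}. Moreover $x_0+z\reach x_0+z'$ holds exactly when
  $z\reach z'$ in that example. The latter relation is not Presburger-definable,
  since a test fails.

  For a fixed number of places we start from reachability in bounded one-counter
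  automata, which is PSPACE-complete~\cite{fj}. With states $0,\dots,h$ and
  counter bound $B$, encode the configuration $(i,v)$ by the marking
  $(i,h-i,v,B-v)$ of a net $N_0$ with four places. Between such markings,
  covering is equality. Use the same construction, with additional triggers that
  detect more than $\max(h,B)$ tokens in any of the four places. Quiet markings
  now have finitely many restrictions to $N_0$, and this replaces reversibility
  in the argument. The net has ten places, and isolated places can be added.
\end{proof}

\section{Checking reachability in globally flat nets}
\label{sec:reach}

A globally flat net can simulate a doubly exponential number of operations on
unbounded counters. The reason is that an alarm can hide every marking from which
more operations would be possible. We use two known gadgets.

\subsubsection*{Counting to a double exponential}

Let $e_n\defeq2^{2^n}$. Mayr and Meyer~\cite{mm82} construct a reversible net
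$\mathcal M_n$ with $O(n)$ places and transitions and with bounded weights. It
has a place $b$ and two incomparable markings $u,v$, of two tokens each and with
$u(b)=v(b)=0$, such that:
\begin{equation}
  \label{eq:mm}
  \text{the markings reachable from $u$ that cover $u$ or $v$ are exactly $u$ and $v+e_nb$.}
\end{equation}
It follows that $u$ is coverable from $v+jb$ if and only if $j\geq e_n$. One
direction holds by reversibility. For the other, suppose that $j<e_n$ and
$v+jb\reach u+z$ with $z\geq0$. Then $u\reach u+z+(e_n-j)b$, which
contradicts~\eqref{eq:mm}.

\subsubsection*{Simulating zero tests}

A \emph{sweeping program} is a finite automaton whose edges either add a vector
to some nonnegative counters or test a counter for zero. We require that, once
the zero tests are deleted, the only simple cycles are self-loops, with at most
one per state. Besides its working counters $x_1,\dots,x_k$, which start at
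zero, the program may have output counters, which it only increments.

We simulate such a program by the multiplication triple technique
of~\cite{clllm}, as streamlined in~\cite{lasota}. The net has a control place
for each state and a place for each counter. It also has a \emph{reserve} $x_0$,
a \emph{budget} and a \emph{credit}. Each update is compensated on $x_0$, so
that $x_0+\dots+x_k$ is constant. To simulate a zero test, list these $k+1$
places as $y_0,\dots,y_k$, with the tested counter first. The gadget decrements
the budget and then goes through $2k$ new control states, each with one
self-loop. The first $k$ loops move a token from $y_i$ to $y_{i-1}$, for
$i=1,\dots,k$. The other loops move a token from $y_{i-1}$ to $y_i$, for
$i=k,\dots,1$. Every such move decrements the credit.

\begin{lemma}
  \label{lem:zero}
  Start the simulation with reserve $C$, budget $B$ and credit $2BC$. A run that
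  ends outside the gadgets with credit zero simulates a run of the program,
  which has exactly $B$ zero tests if $C>0$. Conversely, every run of the
  program with exactly $B$ zero tests, in which the working counters always sum
  to at most $C$, is simulated in this way.
\end{lemma}
\begin{proof}
  Let $y$ and $y'$ be the values before and after a gadget. In the first half,
  loop $i$ is used at most $y_i$ times. In the second half, loop $i$ is used at
  most $y'_i$ times. So the gadget consumes at most $2C-y_0-y'_0$ credit. If it
  consumes $2C$, then $y_0=y'_0=0$, and the values between the two halves equal
  both $(y_1,\dots,y_k,0)$ and $(y'_1,\dots,y'_k,0)$. Thus $y=y'$ and the test
  is correct. Conversely, if $y_0=0$, running each loop to exhaustion consumes
  $2C$ and restores $y$. The lemma follows, since at most $B$ gadgets can be
  entered.
\end{proof}

\begin{theorem}[Complexity of Reachability]
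  \label{th:reach}
  Reachability in globally flat Petri nets is 2-NEXPTIME-complete. The upper
  bound also holds when the initial marking belongs to an invariant $S$, given
  by an existential formula, for which $R_S$ is Presburger-definable.
\end{theorem}
\begin{proof}
  The formula of Corollary~\ref{cor:formula} is computed in doubly exponential
  time, and existential Presburger arithmetic is in NP. This gives the upper
  bounds.

  \medskip\noindent\textbf{Two programs.}
  For the lower bound, fix a nondeterministic Turing machine that runs in doubly
  exponential time, and an input. Store the two halves of its tape as numbers in
  a fixed base. Pushing or popping a digit takes a loop that multiplies or
  divides into a scratch counter, a zero test, a loop that copies back, and a
  second zero test. This gives a sweeping program $\mathcal P_2$ with a bounded
  number of zero tests per step of the machine. Choose $n$, polynomial in the
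  input length, so that $e_n$ tests suffice for every computation.

  A second sweeping program $\mathcal P_1$ prepares the reserve and the credit
  of $\mathcal P_2$, which are its outputs. A first loop chooses a number $C$,
  adds $C$ to that reserve, and adds $2C$ to a working counter. The program then
  doubles this counter $2^n$ times, using another counter to count down, and
  transfers the result $2e_nC$ to the credit. It needs at most
  $B_1\defeq2^{n+2}$ zero tests. After it has finished or accepted, each program
  may test an empty counter any number of times, so as to use its whole budget.

  \medskip\noindent\textbf{The net.}
  A control token goes through the following phases, in order.
  \begin{enumerate}
  \item In one control state, the transitions of $\mathcal M_n$ may fire.
    Leaving this state consumes $v$.
  \item A self-loop adds $1$ to the reserve and $2B_1$ to the credit of
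    $\mathcal P_1$.
  \item The program $\mathcal P_1$ is simulated, with a place $a$ as its budget.
  \item The program $\mathcal P_2$ is simulated, with the place $b$ of
    $\mathcal M_n$ as its budget.
  \item After acceptance, a chain of states with one self-loop each allows the
    working counters, reserves and budgets to be emptied. It ends in a final
    state.
  \end{enumerate}
  There is one more control state, \emph{check}, in which the transitions of
  $\mathcal M_n$ may fire and which is never left. From every control state of
  phase~4, a transition enters \emph{check}, removing one token from $b$ and
  adding $v$. Each transition described so far consumes one control token and
  produces one. Finally, we add an alarm with three kinds of triggers: any two
  control tokens; $B_1+1$ tokens in $a$; and the marking $\mathit{check}+u$.

  The initial marking consists of the first control token, $u$, and $B_1$ tokens
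  in $a$. The target consists of the final control token alone. The construction
  takes polynomial time.

  \medskip\noindent\textbf{Correctness.}
  Consider a run from the initial marking, up to the first token in $\omega$, if
  any. There is one control token, and $a$ does not increase. By~\eqref{eq:mm},
  leaving phase~1 leaves exactly $e_n$ tokens in $b$ and none elsewhere in
  $\mathcal M_n$. So \emph{check} can only be entered with $v+jb$ for some
  $j<e_n$, from which $u$ is not coverable. No trigger is covered, and the
  initial marking is quiet.

  Both credits are zero in the target. We apply Lemma~\ref{lem:zero} first to
  $\mathcal P_1$, and then to $\mathcal P_2$. It shows that a run to the target
  simulates an accepting computation. Conversely, an accepting computation gives
  a run to the target, by choosing both reserves large enough and using both
  budgets in full.

  \medskip\noindent\textbf{Global flatness.}
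  Consider a run from an \emph{arbitrary} quiet marking. This marking has at
  most one control token, and if it has none then no transition is enabled. The
  place $a$ holds at most $B_1$ tokens, so at most $B_1$ gadgets are entered in
  phase~3. In phase~4, the place $b$ holds at most $e_n$ tokens, since otherwise
  we could enter \emph{check} and cover $u$. As $b$ does not increase in that
  phase, at most $e_n$ gadgets are entered there.

  Every simple cycle of control states, other than a self-loop, enters a gadget.
  So the number of changes of control state is bounded independently of the run.
  Between two changes, the run either repeats a single transition or uses the
  reversible net $\mathcal M_n$. Both kinds of segments define Presburger
  relations, by~\eqref{eq:hurdle} and~\cite{es}. The reachability relation from
  quiet markings is therefore a bounded composition of Presburger relations, and
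  the net is globally flat.
\end{proof}

\begin{theorem}[Size of Formulas]
  \label{th:size}
  There are globally flat nets with $O(n)$ places and size polynomial in $n$ for
  which every existential formula defining the reachability relation has length
  $2^{\Omega(2^n)}$.
\end{theorem}
\begin{proof}
  In the preceding construction, let $\mathcal P_2$ set a counter $x_1$ to $1$
  and then double it any number of times, with two zero tests per doubling and
  no other tests. Do not empty $x_1$ in phase~5. The net is still globally flat.
  By Lemma~\ref{lem:zero}, the final control token together with $j$ tokens in
  $x_1$ is reachable from the initial marking exactly when $j=2^{e_n/2}$.

  A formula of length $\ell$ for the relation thus gives an existential formula
  of length $\ell+n^{O(1)}$ that defines this single number. A satisfiable
  existential formula has a solution with polynomially many bits, by
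  Lemma~\ref{lem:pottier}. Hence $e_n\leq(\ell+n)^{O(1)}$.
\end{proof}

\section{Application to polyhedral reductions}
\label{sec:application}

Let $N_\tau$ be the subnet formed by the silent transitions of a labeled net.
The procedure of~\cite{amat} needs a Presburger predicate $\tau^*_C(x,y)$ that
agrees with reachability in $N_\tau$ whenever $x$ satisfies the coherency
constraint $C$. Once these predicates are available for the two nets of a
reduction rule, the correctness of the rule is expressed by Presburger
sentences.

\begin{corollary}[Computing the Silent Relation]
  \label{cor:silent}
  Let $S$ be an invariant of $N_\tau$, given by an existential formula. Deciding
  whether a predicate $\tau^*_C$ exists for every Presburger constraint
  $C\subseteq S$ is EXPSPACE-complete. When it does, one existential formula,
  computable in doubly exponential time, serves as $\tau^*_C$ for all these
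  constraints.
\end{corollary}
\begin{proof}
  A predicate exists for all $C\subseteq S$ exactly when one exists for $C=S$,
  that is, when the relation $R_S$ of $N_\tau$ is Presburger-definable. Apply
  Theorem~\ref{th:decide} and Corollary~\ref{cor:formula}.
\end{proof}

For such subnets, a terminating construction replaces the call to \texttt{FAST},
whether or not the rule under study is correct. The formula remains valid when
the observable transitions, the reduction equations or the constraint
$C\subseteq S$ are modified.

The corollary does not cover every correct rule. Correctness guarantees that the
silent relation is definable from $C$, but not that it is definable on an
invariant containing $C$. Nor can invariance be dropped from
Theorem~\ref{th:cutoff}. There are marked nets whose reachability sets are
finite, and hence semilinear, but contain markings of Ackermannian
norm~\cite{mm81}. In such a net, a word with nonzero effect that is fireable
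from a reachable marking $x$ must decrease some place, so it can be repeated at
most $\norm{x}$ times from $x$. Consequently $x_0\acc{L}y$ implies
$\norm{y}\leq\norm{x_0}(1+wL)^L$ for the initial marking $x_0$, and there is no
primitive recursive cut-off.

\section{Conclusion}

Presburger-definability of a reachability relation is much easier to decide when
the relation is taken on all markings, or on a given semilinear invariant, than
between designated endpoints. It is determined by local tests of doubly
exponential size, and the same bound limits the accelerations that are ever
needed. Any proof that the full relation of a class of nets is semilinear
therefore also yields doubly exponential formulas and an elementary reachability
algorithm for that class.

Two questions remain. The exponent $d^{O(d^2)}$ in the cut-off comes from the
$2d+1$ levels of the decomposition, and we do not know whether it can be lowered
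to $2^{O(d)}$. We have also not implemented the tests. A failing test points to
specific cycles that obstruct acceleration, so it would be interesting to see
whether a search for short tests can explain why an acceleration tool diverges
on a candidate reduction rule.

\end{document}
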